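# Deterministic Sampling via ODEs Attains the Rate 1/T, up to Logarithms, on Every Closed Manifold of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divergence-free vector field $w$ turns any positive density $p$ into a deterministic sampler, the ODE $\dot x=w/p$. On a torus such samplers can converge at rate $1/T$. We show that in dimension $n\ge3$ this rate is available, up to logarithms, whatever the topology. Every closed connected manifold carries a single Lipschitz field that integrates all smooth functions against all smooth positive targets with error $O((\log T)^{2+\varepsilon}/T)$, from almost every starting point. On orientable three-manifolds the field is smooth. On spheres, and on $\mathbb R^n$ for Schwartz targets, it is smooth and the error is $O((\log T)^{1+\varepsilon}/T)$. A factor $\log T$ is necessary whenever the Euler characteristic is nonzero, so our rate on even-dimensional spheres is optimal up to $\varepsilon$.

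## 1 Introduction

Monte Carlo estimates built from $T$ independent samples have error of order $T^{-1/2}$. A deterministic trajectory can do better, because its errors at different times can cancel. Neklyudov, Bondesan and Welling (2021) proposed to generate such trajectories with autonomous ODEs. They observed that one divergence-free field $w$ gives a measure-preserving flow $w/p$ for every target $p$, and they classified these fields on $\mathbb R^n$ and on compact manifolds. They saw the rate $1/T$ in a two-dimensional experiment and asked when it can be achieved.

On a torus there is a classical example: take $w$ constant with Diophantine coordinates. One can transplant this to another space by cutting that space open and letting the particle jump, or by gluing $+\infty$ to $-\infty$. The result is no longer an ODE on the state space. There are also reasons to suspect that tori are special. The usual way to prove the rate $1/T$ is to write every smooth function of mean zero as the derivative of a smooth function along the flow. Among closed orientable three-manifolds, only the torus allows this (Forni, 2008).

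This paper has two contributions. The first is a construction showing that, in dimension at least three, topology costs at most a power of $\log T$. We start from a linear flow on the torus and change the manifold by local operations after which almost every orbit resumes its original course. The new zeros of the field delay some orbits. We arrange the delays along flat sets, which a linear flow integrates very accurately. The second contribution is a lower bound showing that a logarithmic loss can be unavoidable.

## 2 Convergence Rates of ODE Samplers

Smooth means $C^\infty$, and closed means compact without boundary. We write $\mathbb T=\mathbb R/\mathbb Z$ and $d=n-1$. Let $M$ be a connected smooth $n$-manifold, not necessarily orientable, with a smooth positive volume $\mu$. A *target* is a smooth function $p>0$ with $\int p\,d\mu=1$. For a divergence-free field $w$ we consider

$$\frac{dx}{dt}=\frac{w(x)}{p(x)},\qquad \mathrm{err}_T(f)=\frac1T\int_0^Tf(x(t))\,dt-\int fp\,d\mu. \tag{1}$$

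The normalizing constant of $p$ only affects the unit of time.

**Definition 2.1 (Order).** A divergence-free field on a closed manifold has *order* $\kappa$ if there is a full-measure set of starting points from which

$$\mathrm{err}_T(f)=O\big((\log T)^{\kappa+\varepsilon}/T\big)$$

for every target $p$, every smooth $f$ and every $\varepsilon>0$. The implied constant may depend on $p$, $f$, $\varepsilon$ and the starting point.

In particular, such a field gives an ergodic sampler for every target.

**Theorem 1 (Closed manifolds).** *Let $M$ be closed and connected, with $n\ge3$.*

1. *$M$ carries a Lipschitz divergence-free field of order 2.*
2. *If $M$ is an orientable three-manifold, it carries a smooth one of order 2.*
3. *If $M=S^n$, it carries a smooth one of order 1.*

**Theorem 2 (Euclidean space).** *For $n\ge3$ there are a smooth divergence-free field $w$ on $\mathbb R^n$ and a full-measure set of starting points with the following property. Whenever the target $p$ and the product $fp$ are Schwartz functions, the solution of (1) exists for all $t\geq0$ and $\mathrm{err}_T(f)=O((\log T)^{1+\varepsilon}/T)$ for every $\varepsilon>0$.*

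For example, one field handles all moments of all finite Gaussian mixtures. Both theorems fail for $n=2$. On $\mathbb R^2$ or $S^2$ a nonzero divergence-free field conserves its nonconstant stream function, so it is never ergodic.

The logarithm cannot be removed either, even if the field depends on the target.

**Theorem 3 (Lower bound).** *Let $M$ be closed with nonzero Euler characteristic. For every target $p$ and every trajectory of every Lipschitz vector field on $M$, there is a smooth $f$ with*

$$\limsup_{T\to\infty}\ \frac{T}{\log T}\,|\mathrm{err}_T(f)|>0.$$

*Proof.* Suppose that $\mathrm{err}_T(f)=o(\log T/T)$ for every smooth $f$. By the uniform boundedness principle in $C^\infty(M)$, there are $r$ and $C$ such that $|\mathrm{err}_T(f)|\le C\|f\|_{C^r}\log T/T$ for $T\ge2$.

By the Poincaré–Hopf theorem the field has a zero $z$. Put $\delta=T^{-1/(2n+2r)}$. Take a nonnegative function supported in $B(z,\delta)$ with mean of order $\delta^n$ and $C^r$ norm $O(\delta^{-r})$. For large $T$ its error is smaller than its mean, so the trajectory enters $B(z,\delta)$ at some time $t\le T$. By Gronwall's inequality it then stays in $B(z,\sqrt\delta)$ for a time $\ell=c\log T$, with $c>0$ independent of $T$.

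Now fix a smooth $f$ of mean zero that equals 1 near $z$, and let $S(t)=\int_0^tf(x(t'))\,dt'$. Then $S(t+\ell)-S(t)=c\log T$. This contradicts $\sup_{t\le2T}|S(t)|=o(\log T)$. ∎

The optimal rate on spheres of even dimension $n\ge4$ is therefore $(\log T)^{1+o(1)}/T$. The rest of the paper proves Theorems 1 and 2.

## 3 Building Samplers from Plugs

### 3.1 Background

For a positive function $\rho$, the pairs $(w,\mu)$ and $(w/\rho,\rho\mu)$ have the same orbits and the same product $w\mu$. We call this product the *flux*. In an oriented chart it corresponds to the $(n-1)$-form $\iota_w\mu$, which is closed exactly when $w$ is divergence-free. All our fluxes are divergence-free.

The *integral of a density* $g\mu$ along an orbit is $\int g(x(t))\,dt$, where $\dot x=w$. It depends only on the density and the flux. It therefore suffices to construct a flux on some manifold diffeomorphic to $M$, and to divide by $\mu$ at the end.

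*Surgery on a loop* removes a tubular neighbourhood $\mathbb T\times B^{n-1}$ and collapses each boundary circle $\mathbb T\times\{\mathrm{pt}\}$ to a point. We use the cancellation of a 1-handle by a 2-handle (Milnor, 1965; Gompf and Stipsicz, 1999) in the following form.

**(C)** *Suppose a loop meets an embedded two-sided $(n-1)$-sphere transversally in exactly one point. Then surgery on the loop, with any framing, gives the same manifold as cutting along the sphere and capping both sides with balls. The identification is the identity outside a neighbourhood of the loop and the sphere.*

### 3.2 Functions that a translation integrates well

Fix a regular simplex $\Sigma\subset\mathbb R^d$ centred at 0, with vertices $e_0,\dots,e_d$. Let $\Gamma_l$ be the closed cone spanned by the $e_i$ with $i\ne l$. A *standard bump* is a continuous function $\eta$, supported in the unit ball, whose $C^{d+1}$ norm on each $\Gamma_l$ is at most 1.

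A *cell* is an invertible affine map $\Lambda(y)=z+Ay$, and its volume is $V=|\det A|$. A *bump on this cell* is a function $\eta\circ\Lambda^{-1}$.

**Definition 3.1 (Cell system).** A *cell system of order* $\kappa\ge1$ consists of a null set and a sequence of cells, with repetitions allowed. The matrices $A$ are uniformly bounded, and only $O(j^\kappa)$ cells have volume at least $2^{-j}$. A function is *subordinate* to the system if, outside the null set, it equals a constant times a sum of bumps, one on each cell. In periodic variables the sum is periodized.

A finite union of systems of order $\kappa$ again has order $\kappa$. The next lemma is proved in Appendix A.1.

**Lemma 1 (Kronecker sums).** *Fix a cell system of order $\kappa$. For almost every $(\alpha,y)\in\mathbb T^d\times\mathbb T^d$, every subordinate function $F$ on $\mathbb T^d$ satisfies*

$$\sum_{l<N}F(y+l\alpha)=N\int F+O\big((\log N)^{\kappa+\varepsilon}\big)\qquad\text{for all }\varepsilon>0.$$

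### 3.3 Plugs

A *box* is a region $B\times\mathbb T^{d-k}$, where $B\subset\mathbb R^k\times\mathbb R$ is an open ball and $1\le k\le d$. It has coordinates $(u,s,\vartheta)$, and its flux is a positive constant times $\partial_s\,du\,ds\,d\vartheta$. The *label* of an orbit is $y=(u,\vartheta)$.

**Definition 3.2 (Plug).** A *plug* is obtained from a box by replacing $B'\times\mathbb T^{d-k}$, for a smaller concentric closed ball $B'$, with another compact manifold and extending the flux in a Lipschitz way. We require that almost every orbit entering with label $y$ leaves with label $y$, and that these orbits fill the plug up to a null set.

For a smooth compactly supported density $g$ on the plug, the *transit integral* $F_g(y)$ is its integral along the orbit with label $y$. The plug has *order* $\kappa$ if all $F_g$ are subordinate to one cell system of order $\kappa$.

Rescaling $(u,s)$ does not change the order, so a plug can be given any size. The integral of $F_g$ against the flux through the box equals the total mass $\int g$, because volume is the product of flux and time.

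Now give $\mathbb T^n$ the constant flux $c\,dx$, with $c\in[1,2]^n$. Take $I\subset\{1,\dots,n\}$ with $|I|\ge2$, an index $i\in I$ and a point $z\in\mathbb T^n$. Near the subtorus $\{x_I=z_I\}$ put

$$s=(x_i-z_i)/c_i,\qquad y_l=x_l-z_l-c_ls\quad(l\ne i).$$

Let $u$ collect the $y_l$ with $l\in I$, and let $\vartheta$ collect the others. For small $\delta$ the set $|(u,s)|<\delta$ is a box.

**Lemma 2 (From plugs to samplers).** *Fix finitely many disjoint subtori of this form, and $\delta$ so small that their boxes have disjoint closures for all $c$. Fix a plug of order $\kappa$ for each box. For almost every $c$, inserting the plugs gives a closed manifold with a flux of order $\kappa$.*

*Proof.* The line $x+\tau c$ crosses $\{x_i=z_i\}$ at intervals $1/c_i$. Its successive labels are $y+l\alpha$, where $\alpha=(c_l/c_i)_{l\ne i}$. Almost every $c$ is Diophantine and makes Lemma 1 hold, for almost every $y$, for each of the plugs. Fix such a $c$. Almost every orbit of the new flux then follows a line to which all these estimates apply, with a detour at each passage through a plug. We may start it outside the boxes.

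Call $\tau$ *free* if $x+\tau c$ lies in no box. Free times have bounded gaps. Let $I_g(\tau)$ be the integral of a smooth density $g$ along the orbit up to a free time $\tau$.

Write $g=g_0+\sum_jg_j$, where $g_j$ is supported in the $j$-th plug and $g_0$ in the unmodified part. Then $g_0$ is a smooth density on $\mathbb T^n$, and its Fourier series shows that it contributes $\tau\int g_0+O(1)$. Each $g_j$ contributes a sum of $c_i\tau+O(1)$ transit integrals. Lemma 1 gives

$$I_g(\tau)=\tau\int g+O\big((\log\tau)^{\kappa+\varepsilon}\big). \tag{2}$$

The sampler (1) reaches this point at time $T=I_{p\mu}(\tau)\sim\tau$. At that moment $T\,\mathrm{err}_T(f)=I_g(\tau)$ with $g=(f-\int fp\,d\mu)\,p\mu$, which has total mass zero.

Between free times $\tau<\tau'\le\tau+O(1)$, the quantity $T\,\mathrm{err}_T(f)$ changes by at most $C(I_\mu(\tau')-I_\mu(\tau))$. By (2) this is also $O((\log\tau)^{\kappa+\varepsilon})$. ∎

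## 4 Sampling on Spheres and on $\mathbb R^n$

### 4.1 Flow around an obstacle

All our plugs come from one formula. For a function $\phi\ge0$ of $(u,s)\in\mathbb R^k\times\mathbb R$, set

$$w_\phi=\Big(\phi+\tfrac1k\,u\cdot\nabla_u\phi\Big)\partial_s-\tfrac1k(\partial_s\phi)\,u\cdot\partial_u,\qquad y=\phi^{1/k}u. \tag{3}$$

Direct calculation gives $\operatorname{div}w_\phi=0$, $w_\phi\phi=\phi\,\partial_s\phi$ and $w_\phi y=0$. The flux form is $\pm dy_1\wedge\dots\wedge dy_k$. The field is tangent to each half-plane $\{u=a\xi,\ a\ge0\}$, where it reads

$$\dot a=-\frac{\partial_sH}{ka^{k-1}},\qquad\dot s=\frac{\partial_aH}{ka^{k-1}},\qquad H=a^k\phi. \tag{4}$$

The label $y=e^{-\lambda}\xi$ corresponds to the level $H=e^{-k\lambda}$. The next lemma, proved in Appendix A.2, describes transit integrals as this level tends to zero.

**Lemma 3 (Corners).** *Consider (4) on a region of the half-plane, together with a compactly supported function $g$. Let both depend smoothly on parameters in a compact set. Where $H>0$, assume that $g$ is smooth and $dH\ne0$. Near each point with $H=0$, assume that there are smooth coordinates $q_1,q_2\ge0$ in which $g$ is a smooth function of $(q_1,\sqrt{q_2})$, and that either*

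- *$H=q_1^kq_2$, with $q_1/a$ smooth and positive, or*
- *$H=q_1q_2$ and $a>0$.*

*Then, for $\lambda\ge0$,*

$$\int_{H=e^{-k\lambda}}g\,dt=\beta\lambda+E(\lambda).$$

*Here $E$ is bounded, as are all its derivatives in $\lambda$ and in the parameters. The coefficient $\beta$ is a linear combination of the values of $g$ at the corners $q_1=q_2=0$, with smooth weights determined by $H$.*

Such coordinates always exist at points of the axis where $\phi>0$: take a positive coordinate $q_2$ along the axis and solve for $q_1$. They exist in the same way at points off the axis where $\phi$ vanishes to first order. Only the corners need to be checked.

**Lemma 4 (Surgery plug).** *Let $k<d$ and $r=|(u,s)|$. From the box $\{r<3\}$ remove $\{r<1\}$, and collapse the $\vartheta_1$-circles on $\{r=1\}$. The result is a plug with a smooth flux. Its transit integrals have the form*

$$F_g(u,\vartheta)=\sum_{j\ge0}G_j(2^ju,\vartheta),\qquad u\ne0, \tag{5}$$

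*where the $G_j$ have a common compact support and are uniformly bounded in every $C^m$ norm. In particular, the plug has order 1.*

*Proof.* Let $\phi$ be a smooth nondecreasing function of $r\ge1$, equal to $r^2-1$ near $r=1$ and to 1 for $r\ge2$. Use the field $w_\phi$, with $\dot\vartheta=0$.

Near $r=1$ the collapsed manifold has the coordinates $(u,s)/r$, $Z=\sqrt\phi\,e^{2\pi i\vartheta_1}$ and the remaining angles. A smooth function of $\phi=|Z|^2$ is smooth in $Z$. The normal part of $w_\phi$ is a smooth multiple of $\phi\partial_\phi$, which is half the Euler field of the $Z$-plane. Finally, $d\phi\,d\vartheta_1$ is a constant multiple of area in that plane. So the flux is smooth.

For fixed $s$, the quantity $\phi^{1/k}|u|$ increases from 0 with $|u|$, with positive derivative. Hence $(\phi^{1/k}u,s)$ are coordinates on $\{r>1,\ u\ne0\}$. Since $\dot s>0$ there, every orbit with $u\ne0$ passes through and keeps its label.

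Apply Lemma 3 with parameters $\xi\in S^{k-1}$ and $\vartheta$. The corners are the poles $(a,s)=(0,\pm1)$, where $(q_1,q_2)=(a,\phi)$. Neither $H$ nor the value of $g$ at a pole depends on $\xi$, so $\beta=\beta(\vartheta)$.

Let $\chi$ be a radial cutoff supported in the unit ball and equal to 1 near 0, and put $\ell(u)=\int_0^\infty\chi(e^tu)\,dt$. Near 0 this equals $\log(1/|u|)$ plus a constant. Every derivative of $F_g-\beta\ell$ that has order $m$ in $u$ is therefore $O(|u|^{-m})$. A dyadic partition of unity in $|u|$ puts this difference in the form (5). The term $\beta\ell$ has that form too, because $\ell(u)=\sum_{j\ge0}\int_0^{\log2}\chi(e^t2^ju)\,dt$.

After a finite partition of unity in $\vartheta$, the $j$-th term of (5) uses a bounded number of cells, each of volume comparable to $2^{-jk}$. ∎

### 4.2 The case of the sphere

*Proof of Theorem 1(3).* Insert the plug of Lemma 4 along the following subtori of $\mathbb T^n$.

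| Fixed coordinates $I$ | Collapsed circle |
|---|---|
| $\{2,3\}$ | $x_1$ |
| $\{1,3\}$ | $x_2$ |
| $\{1,2\}$ | $x_3$ |
| $\{1,\dots,m\}$, for $3\le m<n$ | $x_{m+1}$ |

Any two of these index sets intersect, so generic positions make the subtori disjoint. For almost every $c$, Lemma 2 gives a smooth flux of order 1 on the resulting manifold $X_n$. It remains to show that $X_n\cong S^n$.

For $n=3$ we perform surgery on three coordinate circles $\gamma_1,\gamma_2,\gamma_3$. Surgery on $\gamma_1$ turns the torus $\{x_3=\text{const}\}$ containing it into a sphere. This sphere misses $\gamma_2$ and meets $\gamma_3$ once. By (C), surgery on $\gamma_3$ amounts to cutting along it and capping. The result is $\mathbb T^2\times[0,1]$ with the $x_1$-circles collapsed at both ends. This is $S^2\times\mathbb T$, with $\gamma_2=\{\mathrm{pt}\}\times\mathbb T$. A second use of (C) gives $X_3\cong S^3$.

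The manifold $X_{m+1}$ is obtained from $(X_m\setminus\text{open ball})\times\mathbb T$ by collapsing the circles over the boundary. If $X_m\cong S^m$, this is $\partial(B^m\times B^2)\cong S^{m+1}$. ∎

### 4.3 The case of $\mathbb R^n$

*Proof of Theorem 2.* Remove a zero of the field from $S^n$, for instance a pole of an obstacle. Identify the rest with $\mathbb R^n$ by stereographic projection, and write the flux as $w\,dx$. The Schwartz densities $p\,dx$ and $fp\,dx$ extend smoothly to the sphere.

The proof of Lemma 2 needs only this smoothness and the positivity of $p$ along the orbit. No other orbit reaches the removed zero, and $I_{p\,dx}(\tau)\to\infty$. So the solution exists for all $t\geq 0$ and obeys the stated bound. ∎

## 5 Sampling on Closed Manifolds

The construction on $S^n$ leaves room for one more box, with $I=\{1,\dots,n\}$. By Lemma 2, it now suffices to build a plug of order 2 that turns a ball into its connected sum with $M$. We regard such a plug as a modification of the constant flux on $\mathbb R^d\times\mathbb R$.

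We will first build plugs with unwanted 1-handles, and then cancel those handles by surgery on loops. Orbits passing close to such a loop are delayed, so we need the labels along the loop to form straight segments.

### 5.1 Surgery on straight loops

**Definition 5.1 (Straight loop).** Consider a smoothly embedded, orientation-preserving loop in a plug with $k=d$. Suppose that the flux is smooth near the loop, and is nonzero and not tangent to the loop at each of its points. The loop is *straight* if it is covered by smooth charts $(h,\zeta,t)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$ in which the orbits are the $t$-lines, the loop lies in $\{\zeta=0\}$, and the label has one of the forms

$$\text{(a)}\quad y=\Lambda(h,\zeta),\qquad\qquad\text{(b)}\quad y=\Lambda_\pm\big(|h|^{1/d},\,|h|^{1/d}\zeta\big)\ \text{ for }\pm h>0.$$

Here $\Lambda$ and $\Lambda_\pm$ are invertible affine maps.

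Form (b) will describe a loop crossing an invariant wall.

**Lemma 5 (Straight surgery).** *Surgery on finitely many disjoint straight loops in a plug of order 2 gives a plug of order 2, for framings that contain the flow direction. If the original flux is smooth, so is the new one.*

*Proof.* The normal bundle of a loop, modulo the flow direction, is orientable and hence trivial. So the loop is the core $\{u=0\}$ of a hypersurface $B^{n-2}\times\mathbb T$ transversal to the flow. The flux through it is $\rho\,du\,d\vartheta$ with $\rho>0$. Replacing $u_1$ by $\int_0^{u_1}\rho$ makes $\rho=1$. Flowing for a short time gives a thin box around the loop, into which we insert the plug of Lemma 4.

An orbit passing through the old plug crosses these boxes finitely often. Its label is unchanged unless it meets a loop. The exceptional labels lie on finitely many lines, which form a null set because $d\ge2$. We therefore have a plug. Densities supported away from the new surgeries keep their old transit integrals.

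For a density supported in a new box, split (5) by a partition of unity in $\vartheta$, so that each piece lies in one chart. The change from $(\vartheta,u)$ to $(h,\zeta)$ is a diffeomorphism taking $u=0$ to $\zeta=0$. The $j$-th term thus becomes $\tilde G_j(h,2^j\zeta)$, again with uniform bounds on supports and derivatives. The transit integral is the sum of these terms, expressed in the label $y$.

In case (a), each term is a bounded multiple of one bump. In case (b), put $(v_1,v')=\Lambda_\pm^{-1}(y)$. On each side the term is

$$\tilde G_j\big(\pm v_1^d,\ 2^jv'/v_1\big),\qquad v_1>0.$$

Split it smoothly into pieces with $v_1\asymp2^{-i}$. Each piece is a uniformly smooth function of $(2^iv_1,\,2^{i+j}v')$, with uniformly bounded support. Its cell has volume comparable to $2^{-id-j(d-1)}$. These cells form a system of order 2. ∎

### 5.2 3D case

*Proof of Theorem 1(2).* Every closed connected orientable three-manifold is obtained from $S^3$ by surgery on an integrally framed link (Lickorish, 1962; Wallace, 1960). After adding curls, we may assume that the framing is the blackboard framing, given by $\partial_s$. Draw a polygonal diagram in the plane $s=0$, with short smooth overpasses at the crossings. The only obstacle to using Lemma 5 is that the link has corners.

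At each corner choose points $z,z'$ on the two edges, at the same small distance from the corner. Delete the part of the link between them. Let $\sigma$ be the reflection in the vertical plane that exchanges $z$ and $z'$. Remove small balls around these points, and let the flow pass around each ball as in Lemma 4, with $k=2$ and no variable $\vartheta$. Then glue the two boundary spheres by $\sigma$.

To see that the flux is smooth, use centred and rescaled coordinates at $z$, and their reflection at $z'$. Put $\theta=(u,s)/r\in S^2$ and $b=r^2\phi$. Then $y=\sqrt b\,(\theta_1,\theta_2)$, and

$$dy_1\wedge dy_2=\tfrac12\,d\big(b\,(\theta_1d\theta_2-\theta_2d\theta_1)\big).$$

With respect to $db$ times spherical area, the field has a tangential part independent of $b$ and a normal part linear in $b$. It therefore extends smoothly when we use $b$ on one side and $-b$ on the other. The estimate in Lemma 4 shows that we have a plug of order 1. It is orientable because $\sigma$ is a reflection.

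The link now passes radially through the glued spheres and consists of smooth loops. Each segment $[z,z']$ also closes up to a smooth loop. All these loops are straight. Along them the flow is vertical and nonzero. Away from the spheres they have form (a). At a sphere, rotate the axes so that the loop lies in the direction $\theta=(1,0,0)$. Then $h=\pm b\theta_1^2$ and $\zeta=\theta_2/\theta_1$ give form (b).

Apply Lemma 5 to all the loops. We have drawn a Kirby diagram in which each pair of balls is a 1-handle and $[z,z']$ is a cancelling 2-handle. Slide the link over that segment within the plane, and cancel the pair. This reconnects the two edges by a parallel copy of $[z,z']$ and preserves the blackboard framing (Gompf and Stipsicz, 1999, Chapter 5). We recover the original framed link. So we have a smooth plug of order 2 on $\mathbb R^3\#M$. ∎

### 5.3 General case

We cut $M$ into copies of a single pyramid. Let $\|u\|=\inf\{a>0:u\in a\Sigma\}$. This function is linear on each cone $\Gamma_l$. Put

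$$\Pi=\{(u,s):s\ge0,\ \|u\|+s\le1\},\qquad o=(0,\tfrac12),\qquad R=|(u,s)-o|.$$

Let $\chi$ be smooth and nondecreasing, with $\chi(t)=t$ near 0 and $\chi(t)=1$ for $t\ge1/4$. We use (3) with $k=d$ and

$$\phi=\chi(s)\,\chi(1-s-\|u\|)\,R^{-2d}.$$

**Lemma 6 (Pyramid).** *The field $w_\phi$ has the following properties.*

1. *It is locally Lipschitz and divergence-free on $\Pi\setminus\{o\}$, tangent to $\partial\Pi$, and invariant under the symmetries of $\Sigma$.*
2. *Near $o$, the inversion $\mathcal I(u,s)=(u,\tfrac12-s)/R^2$ takes its flux to the constant flux $\partial_s\,dy\,ds$ outside a ball.*
3. *Each label $y\ne0$ belongs to exactly one orbit, which runs from $o$ back to $o$.*
4. *The transit integrals of smooth densities on $\Pi$ that vanish near $o$ are subordinate to one cell system of order 2.*

*Proof.* Over each cone the field is smooth, divergence-free and tangent to the faces of the cone. It is continuous across these faces because $u\cdot\nabla\|u\|=\|u\|$. Tangency to $\partial\Pi$ follows from $w_\phi\phi=\phi\,\partial_s\phi$. The symmetries of $\Sigma$ preserve $\phi$. This proves (1).

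Near $o$ we have $y=u/R^2$, which is the first component of $\mathcal I$. The image flux is therefore $\pm\partial_s\,dy\,ds$. On the axis $\dot s=\phi>0$, and this gives the plus sign in (2).

Fix $\xi$ with $\|\xi\|=1$. Its half-plane meets $\Pi$ in the triangle $a,s\ge0$, $a+s\le1$. Along a ray from $o$ into this triangle, $a$ is proportional to $R$, and both factors $\chi$ are nonincreasing. Hence $H=a^d\phi$ decreases from $\infty$ to 0 with negative derivative. Each positive level thus meets each ray once, and is a regular arc. As the ray approaches the axis, the point of intersection approaches $o$. This proves (3).

At the three corners of the triangle, $H$ is a smooth positive multiple of

$$a^ds,\qquad a^d(1-a-s),\qquad s(1-a-s),$$

respectively. Lemma 3 therefore applies, with $\xi$ ranging over any facet of $\Sigma$. The function $F_g(e^{-\lambda}\xi)$ is continuous, and on each facet all its derivatives are $O(1+|\lambda|)$. It vanishes for large $|y|$. Its dyadic piece at $|y|\asymp2^{-j}$ is then $O(j)$ times a bump on a cell of radius comparable to $2^{-j}$. Repeating this cell $j$ times gives a system of order 2. Only the cells at the largest scale depend on how close the support of $g$ comes to $o$, and they are fixed once a neighbourhood of $o$ is fixed, which is how (4) is to be understood and used. ∎

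*Proof of Theorem 1(1).* The construction has four steps.

**Step 1: a field on $M$ with punctures.** Take a smooth triangulation $\Phi:|K|\to M$ (Whitehead, 1940), with all $n$-simplices of $K$ regular and congruent. Divide each of them into $n+1$ pyramids by coning its facets to its barycentre. Identify each pyramid affinely with $\Pi$, taking the barycentre to the apex, and give it the field $w_\phi$ and the volume $du\,ds$.

By symmetry, the field does not depend on the identification. For two pyramids sharing a wall, we can choose identifications that agree on that wall. The fields are tangent to the wall, so they agree there too.

Write $\Phi^*\mu=J\,du\,ds$. The Jacobian $J$ may jump between simplices, and we now remove these jumps. Write a point of a simplex as $r\theta$, with the origin at the barycentre and $\theta$ on the boundary. Choose diffeomorphisms $\varrho_b$ of $[0,1]$, depending smoothly on $b>0$, that equal the identity near 0 and satisfy $\varrho_b'(1)=1/b$. Precompose $\Phi$ with

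$$r\theta\mapsto\varrho_{J(\theta)}(r)\,\theta.$$

This map fixes the boundary of the simplex and is a diffeomorphism of each closed pyramid. The new Jacobian is $J(\varrho\theta)(\varrho/r)^{n-1}\varrho'$. It is continuous on the simplex and equals 1 on its boundary.

With the new $\Phi$ and $J$, the field $w=\Phi_*(w_\phi/J)$ is continuous away from the centres $o_j$ of the pyramids. It is locally Lipschitz there, because it is so on each closed pyramid. It is also divergence-free for $\mu$.

**Step 2: smoothing at finitely many points.** Choose a spanning tree of the graph whose vertices are the pyramids and whose edges are the shared walls. For each tree edge choose a point in the interior of its wall, with $u$ in the interior of a cone $\Gamma_l$. Within each pyramid, let the chosen points have distinct directions $u/|u|$.

At such a point choose orthonormal coordinates $u=(u_1,u')$ with $u_1>0$ and $u'=0$. On the two sides of the wall put

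$$\Theta_\pm=(h,\zeta,t)=\big(\pm u_1^d\phi,\ u'/u_1,\ u_1\big).$$

These are smooth coordinates on each closed side, and they agree on the wall. The label is $|h|^{1/d}(1,\zeta)$. The flux is the same constant multiple of $\partial_t\,dh\,d\zeta\,dt$ on both sides. We now adjust $\Phi$ so that $\Theta_+$ and $\Theta_-$ together form a smooth chart of $M$.

Extend $\Theta_+$ smoothly across the wall, and let $\Psi=\Theta_-\circ\Theta_+^{-1}$ on $\{h\le0\}$. This map fixes the wall pointwise. Its Jacobian on the wall is 1, because $J$ is continuous. Thus $\Psi=\mathrm{id}+hU$, where the $h$-component of $U$ vanishes on the wall. Set

$$\Psi_1=\mathrm{id}+h\,\chi_1(h/\epsilon_1)\,\chi_2(\zeta,t)\,U,$$

where $\chi_1,\chi_2$ are cutoffs equal to 1 near the chosen point.

The derivative of $\Psi_1$ is the identity, plus a bounded multiple of $U\otimes dh$, plus $O(\epsilon_1)$. Its determinant is $1+O(\epsilon_1)$, and is exactly 1 on the wall. For small $\epsilon_1$, the map $\Psi_1$ is a proper local diffeomorphism of the half-space that fixes the boundary. It is therefore a diffeomorphism.

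On the negative side, compose $\Phi$ with $\Theta_+^{-1}\Psi_1\Theta_+$. The conclusions of Step 1 persist. Near the chosen point we now have $\Theta_-=\Theta_+$, so the flux is smooth there.

**Step 3: a plug with extra handles.** Let $\xi_{ij}$ be the direction chosen in pyramid $i$ for the tree edge $ij$. We choose points $z_i\in\mathbb R^d$ and orthogonal matrices $O_i$ with two properties:

- For both orientations of every tree edge, $z_j-z_i$ is a positive multiple of $O_i\xi_{ij}$.
- The segments $[z_i,z_j]$ meet only at common endpoints.

To do so, proceed from a root. Place each new $z_j$ sufficiently close to its parent in the prescribed direction, and then choose $O_j$. Since $d\ge2$, the sign of $\det O_j$ is at our disposal at this moment.

Remove a small ball around each $o_j$ from $M$, and a small ball around each $(z_j,0)$ from $\mathbb R^n$. Glue along the boundary spheres using

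$$x\mapsto(z_j,0)+\delta\,(O_j\oplus1)\,\mathcal I(x),$$

and multiply the flux on $M$ by $\delta^d$. Take $\delta$ so small that the balls in $\mathbb R^n$ are disjoint and each meets only the segments ending at its centre. By Lemma 6, the fluxes match and we obtain a plug of order 2. Denote the gluing spheres by $S_j$.

**Step 4: cancelling the handles.** For each tree edge $ij$ we form a loop. It follows $[z_i,z_j]\times\{0\}$ between the two spheres. At each end it enters the corresponding pyramid, in the half-plane of the chosen direction. Within that half-plane it crosses the level arcs of $H$ transversally until it reaches the chosen wall point. There the two ends join along the $h$-axis of the chart from Step 2.

These loops are disjoint. In Step 3 we choose the sign of $\det O_j$ so that the loop joining $j$ to its parent preserves orientation. Each loop is then straight. It has form (b) at the wall. Elsewhere the label is a smooth submersion that maps the loop into a line, which gives form (a). Lemma 5 yields a Lipschitz plug of order 2.

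The loop $ij$ meets $S_i$ and $S_j$ once each, and meets no other gluing sphere. If $j$ is a leaf other than the root, no other loop meets $S_j$. By (C), surgery on this loop amounts to cutting along $S_j$ and capping. This undoes the $j$-th gluing and leaves the other loops in place. We remove leaves in turn until only the gluing at the root remains.

The plug is therefore diffeomorphic to $\mathbb R^n\#M$, by a map equal to the identity outside a compact set. Inserting it into the construction of Section 4.2 gives a Lipschitz flux of order 2 on $S^n\#M\cong M$. ∎

## 6 Related Work

The closest work on sampling is Neklyudov et al. (2021), which supplies the framework and the question. It builds on the billiard samplers of Suzuki (2013), whose convergence Suzuki (2015) proved for two spins. These papers study particular fields made from conditional densities. Our fields are different, and our results do not decide the ergodicity of theirs.

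In dynamics, Anosov (1974) constructed smooth ergodic flows on all closed manifolds of dimension at least three. Hu, Pesin and Talitskaya (2004) constructed Bernoulli flows on them. These theorems give no rate of convergence. Where rates are known beyond tori, ergodic integrals typically grow like a power of $T$, as for flows on surfaces of higher genus (Forni, 2002) and for horocycle flows (Flaminio and Forni, 2003).

Greenfield and Wallach, and Katok, conjectured that only Diophantine linear flows allow every smooth function of mean zero to be written as a smooth derivative along the flow. Forni (2008) proved this in dimension three, using Taubes' proof of the Weinstein conjecture. Theorem 1(2) shows that no restriction on an orientable three-manifold survives if one asks only for polylogarithmic ergodic integrals. We know of no earlier construction with this rate on $S^3$ or on arbitrary manifolds.

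Several of our tools are borrowed. Plugs with matched entrances and exits go back to Wilson (1966), and Kuperberg (1996) used volume-preserving plugs to perform Dehn surgery. Blohin (1972) built ergodic flows on surfaces from circle rotations, a two-dimensional precursor of our strategy. Jiang and Zhang (2026) use volume-preserving surgery with equilibria to obtain exponential mixing on $\mathbb T^3$. The smooth collapse of boundary circles is the device of Lerman's (1995) symplectic cuts. Lemma 1 follows the Fourier approach to Kronecker sequences with a random frequency, as in Beck (1994). Our contribution is to realize arbitrary topology while leaving the labels unchanged, trapping no positive volume, and keeping the delays on flat sets.

## 7 Conclusion

In dimension at least three, one divergence-free field samples every smooth positive target on a closed connected manifold at rate $1/T$, up to logarithms. The same holds for Schwartz targets on $\mathbb R^n$. No jumps or auxiliary variables are needed. Neither is a harmonic component in the Hodge decomposition, since spheres have none.

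These are asymptotic statements about exact trajectories. As in quasi-Monte Carlo, the constants depend on derivatives of $p$ and $fp$, and we do not control their growth with the dimension. Several questions remain. Can the field be made smooth on every closed manifold? Can order 2 always be lowered to order 1? Can a field adapted to the target retain this rate with constants polynomial in the dimension?

## References

- Anosov, D. V. (1974). Existence of smooth ergodic flows on smooth manifolds. *Izv. Akad. Nauk SSSR Ser. Mat.* 38.
- Beck, J. (1994). Probabilistic Diophantine approximation, I. Kronecker sequences. *Ann. of Math.* 140.
- Blohin, A. A. (1972). Smooth ergodic flows on surfaces. *Trudy Moskov. Mat. Obšč.* 27.
- Flaminio, L. and Forni, G. (2003). Invariant distributions and time averages for horocycle flows. *Duke Math. J.* 119.
- Forni, G. (2002). Deviation of ergodic averages for area-preserving flows on surfaces of higher genus. *Ann. of Math.* 155.
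- Forni, G. (2008). On the Greenfield–Wallach and Katok conjectures in dimension three. *Contemp. Math.* 469. arXiv:0706.3981.
- Gompf, R. and Stipsicz, A. (1999). *4-Manifolds and Kirby Calculus.* AMS.
- Hu, H., Pesin, Ya. and Talitskaya, A. (2004). Every compact manifold carries a hyperbolic Bernoulli flow. In *Modern Dynamical Systems and Applications.* Cambridge University Press.
- Jiang, N. and Zhang, W. (2026). A smooth autonomous flow with exponential mixing on the three-torus. arXiv:2610.15717.
- Kuperberg, G. (1996). A volume-preserving counterexample to the Seifert conjecture. *Comment. Math. Helv.* 71.
- Lerman, E. (1995). Symplectic cuts. *Math. Res. Lett.* 2.
- Lickorish, W. B. R. (1962). A representation of orientable combinatorial 3-manifolds. *Ann. of Math.* 76.
- Milnor, J. (1965). *Lectures on the h-Cobordism Theorem.* Princeton University Press.
- Neklyudov, K., Bondesan, R. and Welling, M. (2021). Deterministic Gibbs sampling via ordinary differential equations. arXiv:2106.10188.
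- Suzuki, H. (2013). Monte Carlo simulation of classical spin models with chaotic billiards. *Phys. Rev. E* 88, 052144.
- Suzuki, H. (2015). Chaotic Boltzmann machines with two elements. arXiv:1501.07039.
- Wallace, A. H. (1960). Modifications and cobounding manifolds. *Canad. J. Math.* 12.
- Whitehead, J. H. C. (1940). On $C^1$-complexes. *Ann. of Math.* 41.
- Wilson, F. W. (1966). On the minimal sets of non-singular vector fields. *Ann. of Math.* 84.

## A Proofs

### A.1 Kronecker sums

We prove Lemma 1. Constants may depend on the cell system, but not on the individual cell.

**Fourier bounds.** A standard bump $\eta$ and its distributional gradient are $C^d$ on each cone. On each cone, integrate by parts once along each edge. This bounds the Fourier transforms of both by $C\sum_l\prod_{i\ne l}(1+|e_i\cdot\omega|)^{-1}$. The bound for the gradient gives $\hat\eta$ an extra factor $(1+|\omega|)^{-1}$. Hence

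$$|\hat\eta(\omega)|\le m(\omega):=C\sum_{l=0}^d\prod_{i\ne l}(1+|e_i\cdot\omega|)^{-1-1/d}.$$

Fix a smooth compactly supported $\eta^+\ge0$ with $\eta^+\ge1$ on the unit ball. Enlarge $C$ so that the same bound holds for $\eta^+$.

Consider one cell, with matrix $A$ and volume $V$. Let $\psi$ be any periodized bump on it, and define $\psi^+$ in the same way from $\eta^+$. Then $|\psi|\le\psi^+$. The Fourier coefficients of both are bounded by $a_\nu=Vm(A^{\mathsf T}\nu)\le CV$, for $\nu\in\mathbb Z^d$.

Fix $q$ with $d/(d+1)<q<1$. The function $m^q$ is integrable, and $m$ changes by a bounded factor under bounded translations. Comparing the sum with an integral gives

$$\sum_\nu V(a_\nu/V)^q\le C. \tag{6}$$

**One cell.** Put $t_\nu=\operatorname{dist}(\nu\cdot\alpha,\mathbb Z)$, $S_N\psi(y)=\sum_{l<N}\psi(y+l\alpha)$ and

$$X(\alpha)=\sum_{\nu\ne0}\frac{a_\nu}{t_\nu(1+t_\nu/V)}.$$

We claim that

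$$\sup_{N,y}\Big|S_N\psi(y)-N\int\psi\Big|\le C(1+X). \tag{7}$$

Let $L=\lceil1/V\rceil$ and $\tilde S_N\psi(y)=L^{-1}\sum_{l<L}S_N\psi(y+l\alpha)$. Summing two geometric series bounds the multiplier of the $\nu$-th mode by $C/(t_\nu(1+t_\nu/V))$. Thus $|\tilde S_N\psi-N\int\psi|\le CX$, and the same holds for $\psi^+$. Moreover,

$$|S_N\psi(y)-\tilde S_N\psi(y)|\le S_L\psi^+(y)+S_L\psi^+(y+N\alpha).$$

For every $z$ we have $S_L\psi^+(z)\le\tilde S_{2L}\psi^+(z-L\alpha)\le CLV+CX$. Since $LV$ is bounded, (7) follows.

**A random frequency.** For uniform $\alpha$ and $\nu\ne0$, the variable $t_\nu$ is uniform on $[0,1/2]$. Let $b\ge2$. Splitting the integral at $a_\nu/b$ and at $V$ gives

$$\mathbb E\min\Big(b,\frac{a_\nu}{t_\nu(1+t_\nu/V)}\Big)\le Ca_\nu\Big(1+\log^+\frac{bV}{a_\nu}\Big)\le C(\log b)\,V(a_\nu/V)^q.$$

By (6), $\mathbb E\min(b,X)\le C\log b$. Hence $\mathbb P(X>b)\le C\log b/b$, and $\mathbb EX^\theta\le C_\theta$ for every $0<\theta<1$.

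**All cells.** Order the cells by decreasing volume, so that $V_i\le C\exp(-ci^{1/\kappa})$. Let $X_i$ be the variable belonging to the $i$-th cell. Given $\varepsilon>0$, take $1/(1+\varepsilon)<\theta<1$. The sum $\sum_i(X_i/i^{1+\varepsilon})^\theta$ has finite expectation. So $\sum_iX_i/i^{1+\varepsilon}<\infty$ almost surely, and therefore

$$\sum_{i\le Q}(1+X_i)=O(Q^{1+\varepsilon}).$$

We take one full-measure set of $\alpha$ that works for a sequence of $\varepsilon$ tending to zero.

Choose $Q(N)=\lceil(C\log N)^\kappa\rceil$ with $C$ so large that $\sum_{i>Q(N)}V_i\le N^{-3}$ for large $N$. By (7), the first $Q(N)$ cells contribute $O((\log N)^{\kappa(1+\varepsilon)})$ to the error.

The remaining cells contribute at most a constant times $N^{-2}+\sum_{i>Q(N)}S_N\psi_i^+(y)$. The last sum has integral $O(N^{-2})$ in $y$. These integrals are summable in $N$, so the sum tends to zero for almost every $y$.

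Finally, discard the $y$ whose orbit meets the null set of the system. None of the exceptional sets depends on $F$. Renaming $\varepsilon$ completes the proof. ∎

### A.2 Corners

We prove Lemma 3. Split $g$ by a partition of unity, working locally in the parameters. A piece supported in $\{H>0\}$ contributes a smooth function that vanishes for large $\lambda$.

For any other piece write $H=q_1^iq_2$, with $i=k$ or $i=1$. By (4), $\dot q_1$ equals $a^{1-k}q_1^i$ times a smooth nonvanishing function. In both cases $\dot q_1/q_1$ is therefore smooth and nonzero.

Parametrize the level $H=e^{-k\lambda}$ by $q_1=e^{k(v-\lambda)/i}$ and $q_2=e^{-kv}$. The contribution of the piece becomes

$$\int_{\mathbb R}G\big(e^{k(v-\lambda)/i},\,e^{-kv/2}\big)\,dv,\qquad G=\frac ki\,\frac{g}{|\dot q_1/q_1|}.$$

Here $G$ is smooth and compactly supported as a function of $(q_1,\sqrt{q_2})$.

The integrand vanishes outside $[-C,\lambda+C]$. On that interval it differs from $G(0,0)$ by $O(e^{k(v-\lambda)/i}+e^{-kv/2})$, and this has bounded integral. So the contribution is $\lambda G(0,0)+O(1)$.

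Every derivative of the integrand of positive order in $\lambda$ is $O(e^{k(v-\lambda)/i})$, which again has bounded integral. Derivatives in the parameters simply replace $G$ by another function of the same kind. ∎
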